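# Entropy and Quantum Kolmogorov Complexity: A Short Proof of the Quantum Brudno Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benatti, Krüger, Müller, Siegmund-Schultze and Szkoła showed that the entropy rate of an ergodic quantum source governs the length of the shortest qubit programs for the pure states in suitable typical subspaces. We give a short proof, for the same universal quantum Turing machines. Both bounds are derived from the low-energy subspaces of one finite-range Hamiltonian with rational matrix entries. Neither the Shannon-McMillan theorem nor universal coding, classical or quantum, is used. The proof also shows that the finite-accuracy complexity rate equals the entropy rate for every fixed tolerance $0<\delta<1$.

## 1. Introduction

Information theory measures randomness in two ways. Entropy refers to a source, whereas Kolmogorov complexity, the length of a shortest program, refers to a single string. Brudno's theorem [7] connects them: for a classical ergodic source, almost every emitted sequence has a complexity per symbol equal to the entropy rate.

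In the quantum setting, a source is a shift-invariant state of a spin chain. Following Berthiaume, van Dam and Laplante [4], a program is a qubit string fed into a universal quantum Turing machine (QTM). One may ask for the output within a fixed tolerance $\delta$, or within any tolerance requested afterwards. This gives two complexities, $QC^\delta$ and $QC^{\searrow0}$. Benatti, Krüger, Müller, Siegmund-Schultze and Szkoła [2] proved a quantum Brudno theorem for both; see also [12].

Their lower bound combines the quantum Shannon-McMillan theorem [5] with a counting argument based on Holevo's $\chi$-quantity, monotonicity of relative entropy and Fannes' inequality. Their upper bound needs typical subspaces that a machine can compute, although the source may be uncomputable. For this they turn the universal subspaces of Kaltchenko and Yang [11] into an algorithm. That construction involves classical universal codes, the decomposition of the source into components ergodic for a power of the shift, an entropy estimate for these components, and a dimension count for symmetric tensors.

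Our starting point is that the program may contain a finite amount of information about the source at no cost in rate. One matrix suffices, namely a rational approximation $h$ to a regularized $-\log\rho^{(l)}$, where $\rho^{(l)}$ is the state of a long block. The translates of $h$ add up to a computable Hamiltonian. Its low-energy subspaces are typical by the law of large numbers, and small by Jensen's inequality. The decoder only has to diagonalize this Hamiltonian. The same subspaces also supply what the lower bound needs from the Shannon-McMillan theorem.

Several ingredients come from earlier work. The closest is Ogata's proof of the quantum Shannon-McMillan theorem [15], which uses spectral subspaces of an averaged local observable. There the observable and the dimension bound are obtained from the variational principle and convex duality. We write the observable down, estimate the dimension directly by the familiar splitting into non-overlapping blocks, and use computability to dispense with universal coding. A one-site version of the construction is used by Datta [8] for almost i.i.d. sources. The entropy balance in Lemma 3 is a variant of arguments in [5, 15]. Lemma 4 is Nayak's dimension bound [13] applied to a QTM; related trace arguments for quantum complexity occur in Gács [10] and Epstein [9]. From [2] we retain the orthogonality of halting spaces, decoding by padding and rotating, and the removal of a maximal family of compressible states. A Brudno-type result for Gács' complexity, which relies on [5], is given in [1].

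Apart from the machine model, we use only textbook facts: the GNS representation, von Neumann's mean ergodic theorem, the inequalities of Jensen and Klein, and exact computation with algebraic numbers. No lemma of [2] is assumed.

Section 2 introduces ergodic sources, and Section 3 states the theorem. Section 4 specifies the machine and the two complexities. Section 5 contains the proof.

## 2. Ergodic Quantum Sources

Let $\mathcal A^\infty$ be the quasi-local $C^*$-algebra of a chain of qubits indexed by $\mathbb Z$, and let $\tau$ be the right shift. The observables of the sites $1,\dots,n$ form the matrix algebra $\mathcal A^{(n)}$, acting on $\mathcal H_n=(\mathbb C^2)^{\otimes n}$. A state $\Psi$ is *ergodic* if it is extremal among the shift-invariant states. We denote its density matrix on $\mathcal H_n$ by $\rho^{(n)}$. Its *entropy rate* is
$$
s=\lim_{n\to\infty}\frac1nS(\rho^{(n)}),\qquad S(\rho)=-\operatorname{Tr}(\rho\log\rho),
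$$
with logarithms to base $2$. A sequence of projectors $p_n\in\mathcal A^{(n)}$ is *$\Psi$-typical* if $\Psi(p_n)\to1$.

Ergodicity enters only through the following standard fact (cf. [6, Thm. 4.3.17]), whose proof we include.

**Lemma 1 (Law of Large Numbers).** *Let $\Psi$ be ergodic, let $a$ be a self-adjoint local observable, and put $\bar a_m=\frac1m\sum_{i=0}^{m-1}\tau^i(a)$. Then $\Psi\big((\bar a_m-\Psi(a))^2\big)\to0$.*

**Proof.** We may assume $0\le a\le\mathbf 1$. Let $\pi$ be the GNS representation of $\Psi$, with cyclic vector $\Omega$. The map $\pi(x)\Omega\mapsto\pi(\tau(x))\Omega$ extends to a unitary. By von Neumann's mean ergodic theorem, $\pi(\bar a_m)\Omega$ converges in norm to a vector $\xi$ fixed by this unitary. Hence
$$
\Phi(x):=\langle\xi,\pi(x)\Omega\rangle=\lim_m\Psi(\bar a_mx)
$$
is a bounded shift-invariant functional. For local $x$ we have $\|[\bar a_m,x^*]\|\to0$, so that
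$$
\Phi(x^*x)=\lim_m\Psi(x^*\bar a_mx)\in[0,\Psi(x^*x)].
$$
Thus $\Phi$ and $\Psi-\Phi$ are positive, and extremality gives $\Phi=\Phi(\mathbf 1)\Psi=\Psi(a)\Psi$. Since $\Omega$ is cyclic, $\xi=\Psi(a)\Omega$. The quantity in the lemma is therefore $\|\pi(\bar a_m)\Omega-\xi\|^2$, which tends to $0$. ∎

## 3. Main Theorem

The complexities below are defined in Section 4, relative to the universal machine $\mathfrak U$ specified there. We keep the tolerance $\delta$ of the output separate from the deviation $\varepsilon$ of the rate.

**Theorem 1 (Quantum Brudno Theorem).** *Let $(\mathcal A^\infty,\Psi)$ be an ergodic source of entropy rate $s$, and fix $0<\delta<1$ and $\varepsilon>0$.*

*(a) There is a $\Psi$-typical sequence of projectors $q_n$ such that, for all large $n$, every one-dimensional projector $q\le q_n$ satisfies*
$$
\tfrac1nQC^{\searrow0}(q)\in(s-\varepsilon,s+\varepsilon),\qquad \tfrac1nQC^{\delta}(q)\in(s-\varepsilon,s+\varepsilon).
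$$

*(b) Suppose that, for all large $n$, the projector $p_n\in\mathcal A^{(n)}$ is a sum of mutually orthogonal one-dimensional projectors $q$ with*
$$
\min\{QC^{\searrow0}(q),\,QC^\delta(q)\}\le n(s-\varepsilon).\tag{1}
$$
*Then $\Psi(p_n)\to0$.*

The main theorem of [2] has a single parameter, and is the following consequence.

**Corollary 1 (Original Formulation).** *Let $(\mathcal A^\infty,\Psi)$ be an ergodic source of entropy rate $s$, and let $\delta>0$. If both $s=0$ and $\delta\ge1$, assume that $\mathfrak U$ has no output on the empty input. Then there is a $\Psi$-typical sequence $q_n(\delta)$ such that, for all large $n$, every one-dimensional projector $q\le q_n(\delta)$ satisfies*
$$
\tfrac1nQC^{\searrow0}(q)\in(s-\delta,\,s+\delta),\tag{2}
$$
$$
\tfrac1nQC^{\delta}(q)\in\big(s-\delta(2+\delta)s,\,s+\delta\big).\tag{3}
$$
*Moreover, $\Psi(p_n)\to0$ whenever $p_n$ is, for large $n$, a sum of mutually orthogonal one-dimensional projectors each of which violates at least one of these two lower bounds.*

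The proviso for $s=0$, $\delta\ge1$ is not stated in [2], but it is necessary. In this degenerate case, any output on the empty input would make $QC^\delta$ vanish identically, while the open interval in (3) excludes $0$.

## 4. QTMs and Quantum Kolmogorov Complexity

We use the model of [2].

### 4.1. Qubit Strings and Machines

A *qubit string* is a density operator $\sigma$ on $\bigoplus_{n\ge0}\mathcal H_n$. Its *length* $\ell(\sigma)$ is the least $c$ such that $\sigma$ is supported in $\mathcal H_{\le c}=\bigoplus_{n\le c}\mathcal H_n$. Note that $\dim\mathcal H_{\le c}<2^{c+1}$. Strings are compared in the trace distance $\|\rho-\sigma\|_{\rm Tr}=\frac12\operatorname{Tr}|\rho-\sigma|$. They are identified isometrically with states of a tape track by filling the unused cells with blanks.

A QTM [3] has a control, a head, an input track and an output track. One time step is given by a unitary $W$. Let $\Pi$ project onto the configurations whose control is in the final state. The machine *halts at time $t$* on input $\sigma$ if $\Pi$ has expectation $1$ at time $t$ and expectation $0$ at all earlier times. If the reduced state of the output track is then a qubit string, that string is the output. In all other cases there is no output.

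As in [2], the reference machine $\mathfrak U$ is a universal QTM with two capabilities:

- It executes exactly any classical algorithm described in its input.
- Within such an algorithm, given $\eta>0$ and rational approximations of a unitary matrix $U$, it can apply to a specified tape segment a unitary $V$ with $\|V-U\|\le\eta$. The precision needed for the entries is computable from $\eta$ and the size of $U$. The running time does not depend on the state of the segment.

Such machines are constructed in [3]; see Section 6 there for the second property.

### 4.2. Quantum Algorithmic Complexity

For $k\in\mathbb N$, let $\mathfrak U(k,\sigma)$ be the output when $\sigma$ is preceded by a self-delimiting classical code for $k$, of length $2\lfloor\log k\rfloor+2$, which $\mathfrak U$ decodes first. Define
$$
QC^\delta(\rho)=\min\{\ell(\sigma):\|\rho-\mathfrak U(\sigma)\|_{\rm Tr}\le\delta\},
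$$
$$
QC^{\searrow0}(\rho)=\min\{\ell(\sigma):\|\rho-\mathfrak U(k,\sigma)\|_{\rm Tr}\le1/k\ \text{ for all }k\in\mathbb N\}.
$$
Making the code for $k=\lceil1/\delta\rceil$ part of the program gives
$$
QC^\delta(\rho)\le QC^{\searrow0}(\rho)+\kappa_\delta,\tag{4}
$$
where $\kappa_\delta$ is the length of that code.

## 5. Proof of the Main Theorem

Throughout, $\Psi$ is ergodic with entropy rate $s$. A matrix is called *rational* if its entries lie in $\mathbb Q+i\mathbb Q$.

### 5.1. Typical Subspaces

Both bounds rest on the following construction.

**Lemma 2 (Low-Energy Subspaces).** *For every $r>s$ there are $l\in\mathbb N$ and a rational self-adjoint $h\in\mathcal A^{(l)}$ with the following property. For $n\ge2l$, let $P_n$ be the spectral projector of*
$$
H_n=\frac1l\sum_{i=0}^{n-l}\tau^i(h)\in\mathcal A^{(n)}
$$
*for the interval $(-\infty,nr]$. Then*
$$
\Psi(P_n)\to1\qquad\text{and}\qquad\operatorname{Tr}P_n\le l\,4^l\,2^{nr}.
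$$

**Proof.** Choose $l$ with $S(\rho^{(l)})+\log3<lr$. The matrix $g=-\log\big(\frac13(\rho^{(l)}+2^{-l}\mathbf 1)\big)$ satisfies $\Psi(g)\le S(\rho^{(l)})+\log3$ and $\operatorname{Tr}2^{-g}=\frac23$. Hence every rational self-adjoint $h$ close enough to $g$ satisfies
$$
\Psi(h)<lr\qquad\text{and}\qquad\operatorname{Tr}2^{-h}<1.\tag{5}
$$

*The first inequality gives typicality.* Put $\mu=\Psi(h)/l<r$. The operators $H_n/n$ and $\bar h_{n-l+1}/l$ differ in norm by at most $\|h\|/n$. By Chebyshev's inequality and Lemma 1,
$$
\Psi(\mathbf 1-P_n)\le\frac{\Psi\big((H_n/n-\mu)^2\big)}{(r-\mu)^2}\longrightarrow0.
$$

*The second inequality bounds the dimension.* Write $H_n=\frac1l\sum_{j=0}^{l-1}G_j$, where $G_j$ collects the terms $\tau^i(h)$ with $i\equiv j\pmod l$. These terms act on disjoint blocks, which leave fewer than $2l$ sites uncovered. So $2^{-G_j}$ is a tensor product of copies of $2^{-h}$ with the identity on those sites, and $\operatorname{Tr}2^{-G_j}\le4^l$.

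Let $v$ be a unit vector in the range of $P_n$. Since $\langle v,H_nv\rangle\le nr$, at least one $j$ has $\langle v,G_jv\rangle\le nr$. Jensen's inequality, applied to the spectral distribution of each $G_j$ in $v$, gives
$$
\sum_j\langle v,2^{-G_j}v\rangle\ \ge\ \sum_j2^{-\langle v,G_jv\rangle}\ \ge\ 2^{-nr}.
$$
Summing over an orthonormal basis of the range yields $l\,4^l\ge2^{-nr}\operatorname{Tr}P_n$. ∎

### 5.2. Lower Bound

We first show that subspaces whose dimension grows at a rate below $s$ have vanishing probability. Otherwise Lemma 2 would force the entropy rate below $s$.

**Lemma 3 (Small Subspaces).** *Let $u<s$, and let $p_n\in\mathcal A^{(n)}$ be projectors with $\operatorname{Tr}p_n=O(2^{nu})$. Then $\Psi(p_n)\to0$.*

**Proof.** Fix $r>s$ and take $P_n$ from Lemma 2. Let $p_n\vee P_n$ project onto the sum of the two ranges. The projectors
$$
p_n,\qquad e_n=(p_n\vee P_n)-p_n,\qquad f_n=\mathbf 1-(p_n\vee P_n)
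$$
are mutually orthogonal and add up to $\mathbf 1$. Moreover $\operatorname{Tr}e_n\le\operatorname{Tr}P_n$ and $\Psi(f_n)\le1-\Psi(P_n)\to0$. For a suitable constant $C$, the positive definite operator
$$
\omega_n=C^{-1}\big(2^{-nu}p_n+2^{-nr}e_n+2^{-n}f_n\big)
$$
therefore has trace at most $1$. Klein's inequality $S(\rho^{(n)})\le-\operatorname{Tr}(\rho^{(n)}\log\omega_n)$, that is, the nonnegativity of relative entropy [14], now gives
$$
\frac{S(\rho^{(n)})-\log C}{n}\ \le\ u\Psi(p_n)+r\Psi(e_n)+\Psi(f_n)\ \le\ r-(r-u)\Psi(p_n)+\Psi(f_n).
$$
Hence $\limsup_n\Psi(p_n)\le(r-s)/(r-u)$. Let $r$ decrease to $s$. ∎

Next we count the orthogonal states that short programs can produce.

**Lemma 4 (Counting Bound).** *Let $0<\delta<1$. A family of mutually orthogonal one-dimensional projectors $q$ on $\bigoplus_n\mathcal H_n$, all with $QC^\delta(q)\le c$, has at most $2^{c+1}/(1-\delta)$ members.*

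**Proof.** Identify input vectors with initial states of $\mathfrak U$. Let $E_t$ project onto the subspace
$$
\{v\in\mathcal H_{\le c}:\ \Pi W^tv=W^tv,\ \ \Pi W^{t'}v=0\ \text{ for all }t'<t\}.
$$
For $t'<t$, the unitary $W^{t'}$ maps the range of $E_{t'}$ into the range of $\Pi$, and the range of $E_t$ into the kernel of $\Pi$. So the $E_t$ are mutually orthogonal.

Let $\mathcal O_t$ be the positive, trace-preserving linear map that runs the machine for $t$ steps and traces out everything except the output track. Then
$$
T:=\sum_t\mathcal O_t(E_t)\ge0,\qquad\operatorname{Tr}T=\sum_t\operatorname{Tr}E_t<2^{c+1}.
$$
A program $\sigma$ of length at most $c$ that halts at time $t$ is supported in the range of $E_t$. Thus $\sigma\le E_t$, and its output satisfies $\mathfrak U(\sigma)=\mathcal O_t(\sigma)\le T$. If this output is within trace distance $\delta$ of $q$, then
$$
\operatorname{Tr}(qT)\ge\operatorname{Tr}\big(q\,\mathfrak U(\sigma)\big)\ge1-\delta.
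$$
Summing over the family proves the claim. ∎

**Proof of Theorem 1(b).** By (1) and (4), every summand $q$ of $p_n$ has $QC^\delta(q)\le n(s-\varepsilon)+\kappa_\delta$. Lemma 4 gives $\operatorname{Tr}p_n=O(2^{n(s-\varepsilon)})$, and Lemma 3 gives $\Psi(p_n)\to0$. ∎

### 5.3. Upper Bound

A vector in the range of $P_n$ is described by its coordinates in an eigenbasis of $H_n$.

**Proposition 1 (Upper Bound).** *Let $r>s$, and let $P_n$ be as in Lemma 2. Then, uniformly over the one-dimensional projectors $q\le P_n$,*
$$
QC^{\searrow0}(q)\le nr+O(\log n).
$$

**Proof.** The matrix $H_n$ is rational, so its eigenvalues are algebraic. Gaussian elimination and Gram-Schmidt orthonormalization give a unitary $U_n$ with algebraic entries whose columns are eigenvectors of $H_n$, in order of nondecreasing eigenvalue. For algebraic numbers, arithmetic, conjugation, comparison of real values and rational approximation are all computable [16]. We may therefore let $U_n$ be the first such unitary in a fixed effective enumeration of algebraic matrices. It is then computed exactly from $h$ and $n$.

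Let $q=|v\rangle\langle v|\le P_n$, and put $c=\lceil\log\operatorname{Tr}P_n\rceil$. Then $c\le n$ and $c\le nr+O(1)$. The vector $v$ lies in the span of the first $2^c$ columns of $U_n$. With the computational basis in lexicographic order, this means that
$$
v=U_n\big(|0\rangle^{\otimes(n-c)}\otimes w\big)\qquad\text{for a unit vector }w\in\mathcal H_c.
$$

The program for $q$ consists of a self-delimiting classical string followed by the $c$ qubits $w$. The classical string contains $h$, $n$, $c$ and these instructions, to be carried out for the given accuracy parameter $k$:

1. Compute $U_n$.
2. Put $n-c$ zeros in front of $w$, and apply $U_n$ to within $1/k$.
3. Move the resulting $n$ qubits to the output track and halt.

The running time does not depend on $w$, so the machine halts in the sense of Section 4.1. Its output is a unit vector $v'$ with $\|v'-v\|\le1/k$. The trace distance of this output from $q$ is
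$$
\sqrt{1-|\langle v,v'\rangle|^2}\le\|v-v'\|\le1/k.
$$
The same program serves for all $k$. Since $h$ and the instructions are fixed, its length is $c+O(\log n)$. ∎

**Proof of Theorem 1(a).** Take $P_n$ from Lemma 2 with $r=s+\varepsilon/2$. By Proposition 1 and (4), both upper bounds hold for all one-dimensional $q\le P_n$ once $n$ is large.

Among the one-dimensional projectors $q\le P_n$ that satisfy (1), choose a maximal orthogonal family, possibly empty. Let $p_n$ be its sum, and set
$$
q_n=P_n-p_n.
$$
By maximality, no one-dimensional $q\le q_n$ satisfies (1), so both lower bounds hold as well. Part (b) gives $\Psi(p_n)\to0$, and hence $\Psi(q_n)\to1$. ∎

**Proof of Corollary 1.** If $\delta<1$ and $s>0$, apply Theorem 1 with $\varepsilon=\min\{\delta,\delta(2+\delta)s\}$.

If $\delta<1$ and $s=0$, the lower bound in (3) says that $QC^\delta(q)>0$. The spaces $\mathcal H_n$ are mutually orthogonal, so by Lemma 4 with $c=0$ only finitely many of them contain a pure state violating this. Everything else follows from Theorem 1 with $\varepsilon=\delta$.

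If $\delta\ge1$, then $QC^\delta$ is a constant, namely the least length of an input that has an output. The lower bound in (3) holds for every $q$: it is negative if $s>0$, and it holds by the proviso if $s=0$. The upper bound in (3) holds for large $n$. The assertions about $QC^{\searrow0}$ follow from Theorem 1 with tolerance $\frac12$ and $\varepsilon=\delta$. ∎

## 6. Summary and Perspectives

Beyond its entropy rate, the proof uses two things about the source: a rational observable satisfying (5), and the law of large numbers for that observable. The tolerance $\delta<1$ affects the estimates only through constants, which is why it does not appear in the rate.

As in [2], we have written the proof for qubits. For another finite-dimensional one-site algebra, represent it by block-diagonal matrices on $\mathbb C^d$ and store each site in $\lceil\log d\rceil$ qubits. The factors $2^{-l}$ and $4^l$ in Lemma 2 and $2^{-n}$ in Lemma 3 then become $d^{-l}$, $d^{2l}$ and $d^{-n}$. The unused computational basis vectors form the last columns of $U_n$.

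Universal typical subspaces were not needed, but they follow from Lemma 2. Fix $r>0$, and enumerate the pairs $(l_i,h_i)$ with $h_i\in\mathcal A^{(l_i)}$ rational, self-adjoint and $\operatorname{Tr}2^{-h_i}<1$. Let $Q_n$ be the join of the projectors $P_n$ built from the pairs with $i\le n$ and $l_i4^{l_i}\le n$. The dimension estimate used only the second inequality in (5), so $\operatorname{Tr}Q_n\le n^22^{nr}$. For any ergodic qubit source with $s<r$, one of the pairs also satisfies the first inequality, so $Q_n$ is typical for that source. This recovers the universal typical subspace theorem of [11].

Like the result of [2], Theorem 1 is a statement of convergence in probability. Whether low-energy subspaces also lead to a quantum counterpart of Brudno's almost sure statement is not addressed here.
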